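# Low Inequality Adds Up Only by Lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

A person belongs to a school, a neighborhood, and a hospital district at the same time, and welfare rates may be known for each. We ask whether combining these rates can replace individual prediction when no single system of units is unequal enough to do so. In the worst-case model of Shirali, Abebe, and Hardt, we prove a dictatorship theorem: if inequality is low and the systems cut across one another, no list of recipients has a better guarantee than treating the poorest units of one system and ignoring the rest. For many independent, weakly unequal systems, we find in closed form the threshold at which this stops being true, and the optimal guarantee beyond it. Lotteries escape the theorem. They add Gini indices in Euclidean norm, up to a logarithmic factor that we show is necessary.

## 1 Introduction

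A planner who wants to reach people with low welfare can buy individual predictions, or can treat whole units, such as schools, whose aggregate statistics are poor. Shirali, Abebe, and Hardt (2024) showed that the second option wins when inequality between units is high and the budget is not too large. Their guarantee holds for every assignment of individual welfare consistent with the statistics.

Their model has one partition of the population. In practice there are many: schools, neighborhoods, clinics, employers, birth cohorts. We call each partition a *system*. Each system may show little inequality, and yet a person who sits in a slightly poor unit of every system looks like an excellent candidate for help. Does inequality add up across systems?

We show that the answer depends on whether the planner may randomize. Below a sharp threshold, a planner who must name a fixed list of recipients gains exactly nothing by combining systems. A planner who may hold a weighted lottery can gain a great deal (Table 1).

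| | Total inequality below $\sigma^*$ | Total inequality above $\sigma^*$ |
|---|---|---|
| Best single system | about as good as random | about as good as random |
| Best fixed list | **equal to the best single system** | better, by an explicit amount |
| Weighted lottery | better | better |

*Table 1: Guarantees with many independent systems, each of vanishing inequality, at a fixed positive level of total inequality. See Corollary 5.3 and Theorem 6.1.*

### 1.1 Our Results

The *waste* of an allocation is the largest share of its budget that can go to high-welfare people, given the statistics. It equals the break-even price of perfect prediction, as a share of the budget. Let $\bar\rho$ be the population share with high welfare and $b$ the share that the budget can treat. Let $\eta$ be the largest deviation of any unit's high-welfare rate from $\bar\rho$. Total inequality $\sigma$ is the square root of the sum of the systems' between-unit variances.

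**A Dictatorship Theorem.** Suppose that some share of the population is spread across the systems independently. If $\sigma$ and $\eta$ lie below an explicit constant, unit-level allocation on the best single system is exactly optimal among all deterministic allocations (Theorem 4.4). The constant depends on that share, on $\bar\rho$, and on $b$. It does not otherwise depend on the number of systems or units.

**The Exact Threshold.** For independent systems with $\eta\to0$, the dictatorship ends at
$$\sigma^*=I\big((1-\bar\rho)b\big)+I\big(\bar\rho(1-b)\big)-I(b),$$
where $I=\varphi\circ\Phi^{-1}$ is the standard normal density composed with the normal quantile function. We also find the limiting optimal waste above $\sigma^*$. It is attained by ranking people by the sum of their units' rates (Theorem 5.2).

**Extension to Lotteries.** Let independent systems have Gini indices $G=(G_1,\dots,G_r)$. A lottery based on unit ranks improves on random targeting by order
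$$\|G\|_\infty+\|G\|_2\big/\sqrt{\log(1/\|G\|_2)},$$
and no better order can be guaranteed for any small vector $G$ (Theorem 6.1). There are instances where a lottery wastes almost nothing, while no fixed list can guarantee appreciably more than random targeting (Corollary 6.2).

**Summary.** For fixed lists and low inequality, restricting attention to one partition loses nothing. For lotteries, low inequality in every partition does not establish a need for prediction.

### 1.2 Related Work

We use the model and dominance notion of Shirali et al. (2024). Later work adds privacy and the cost of data (Jacobsen and Kohli, 2026) and studies allocation from coarse estimates (Casacuberta and Hardt, 2026). These analyses use one partition at a time.

The closest technical work is by Balsubramani and Freund (2015), who solve the minimax game of combining classifiers with known accuracy bounds on known unlabeled data. Their optimal predictor is a randomized, clipped linear vote. Our Lemma 4.1 is a variant of their duality lemma, and our lottery has their clipped form. Our contributions are the solution of the deterministic problem, which is not convex, and the tight order of the randomized value in terms of inequality.

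De Oliveira, Ishii, and Lin (2026) prove that one best information source is optimal in binary decisions when the correlation between sources is *unknown*. Their conclusion covers randomized strategies too. Our planner knows how the systems overlap, so lotteries can combine them. Our dictatorship comes from determinism, and it ends at a threshold.

Appendix A gives further context and the origins of our tools.

## 2 Our Model

There are $r$ systems. System $j$ has $M_j$ units of equal size. An individual is a point of $\prod_j[M_j]\times[0,1]$. The *cell* $(k_1,\dots,k_r)$ lists her units, and the last coordinate is uniform and distinguishes people within a cell. The planner knows the population distribution $\mu$ and everyone's cell. Unmarked expectations are under $\mu$.

**Overlap.** Let $\pi$ be the distribution in which all cells have equal mass. Each $k_j$ is uniform under both $\mu$ and $\pi$. Let $\theta$ be the largest number with $\mu\ge\theta\pi$. Thus a share $\theta$ of the population has independent memberships, and the rest may be sorted in any way. The systems are *independent* if $\theta=1$.

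**Welfare and Statistics.** As in Shirali et al., treatment costs $c$ and raises welfare $w\in[0,1]$ to $\min\{w+\delta,1\}$. Let $h=\mathbf 1\{w>1-\delta\}$. The planner knows only the rates $\rho_j(k)=\mathbb E[h\mid k_j=k]$, which have a common mean $\bar\rho\in(0,1)$. We call a $[0,1]$-valued function $h$ *consistent* if it has these rates. Fractional values add no generality, since they can be realized by splitting groups of people.

**Inequality.** Define
$$g_j=\rho_j(k_j)-\bar\rho,\qquad g=\sum_j g_j,\qquad \eta=\max_j\|g_j\|_\infty,\qquad \sigma^2=\sum_j\mathbb E g_j^2 .$$
The Gini index of system $j$ is $G_j=\sum_{k,k'}|\rho_j(k)-\rho_j(k')|/(2M_j^2\bar\rho)$.

**Allocations.** The budget $B$ treats a share $b\in(0,1-\bar\rho]$ of the population, and each $bM_j$ is an integer. An *allocation* is a finitely-valued function $x$ into $[0,1]$ with $\mathbb Ex=b$. It gives each person's probability of treatment in a lottery drawn after welfare is fixed. It is *deterministic* if it takes values in $\{0,1\}$. We do not assume any screening within units, which is the case $q=q'=0$ of Shirali et al.

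**Definition 2.1 (Waste).** The waste of $x$ is $W(x)=\max_h\mathbb E[xh]/b$, where $h$ ranges over consistent functions.

Unit-level allocation (ULA) on system $j$ treats its $bM_j$ units of lowest rate. Let $W_{\rm unit}$ be the waste of ULA on the best system. Let $W_{\rm det}$ and $W_{\rm lot}$ be the infima of $W$ over deterministic allocations and over all allocations. Then
$$W_{\rm lot}\le W_{\rm det}\le W_{\rm unit},\qquad \bar\rho-\eta\le W_{\rm unit}\le\bar\rho .$$
Uniformly random targeting has waste $\bar\rho$.

**The Price of Prediction.** Individual-level allocation (ILA) buys perfect predictions at price $p$ and obtains value $(B-p)\delta/c$. The worst-case expected value of $x$ is $(1-W(x))B\delta/c$, attained when high-welfare people have $w=1$. So $x$ dominates ILA, meaning that it is at least as good for every consistent welfare assignment, if and only if $p/B\ge W(x)$.

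Throughout, $\kappa=\min\{\bar\rho,1-\bar\rho\}$ and $v=b(1-b)$.

## 3 Illustrating the Key Idea

Take $\bar\rho=b=1/2$ and independent systems of two units each. The poorer unit has rate $1/2-\gamma$ and the other has rate $1/2+\gamma$. Let $\xi_j=1$ in the poorer unit of system $j$ and $\xi_j=-1$ otherwise. Consistency means $\mathbb Eh=1/2$ and $\mathbb E[h\xi_j]=-\gamma$. ULA wastes $1/2-\gamma$.

**Three Systems.** A natural rule treats everyone who belongs to at least two poor units:
$$f=\tfrac12(1+\xi_1+\xi_2+\xi_3)-\mathbf 1\{\text{three poor units}\}+\mathbf 1\{\text{no poor unit}\}.$$
The statistics determine how $h$ correlates with the first term, but not with the other two. This gives $W(f)\le 3/4-3\gamma$. Equality holds for the consistent $h$ that equals $0,\ 1-4\gamma,\ 4\gamma,\ 1$ on people in three, two, one, and zero poor units. At $\gamma=0.05$, the majority rule can waste 60% of the budget, while ULA wastes 45%.

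Majority beats ULA exactly when $\gamma>1/8$. For $\gamma\le1/8$, nothing does. To see this, let $h=1/2-4\gamma$ on people in three poor units, $h=1/2+4\gamma$ on people in none, and $h=1/2$ elsewhere. This $h$ is consistent, and every allocation wastes at least $1/2-\gamma$ against it. So the threshold here is $\sigma=\sqrt3/8\approx0.217$. Our limiting threshold is $\sigma^*\approx0.237$.

**Many Systems.** Now let $r\to\infty$ with $\sigma=\gamma\sqrt r$ fixed. Put $Y=\sum_j\xi_j/\sqrt r$, and treat with probability $x=\frac12+\frac12\operatorname{clip}(Y/t)$, where clip truncates to $[-1,1]$. This rule is linear in the memberships except in the tails of $Y$. Since $\mathbb E[hY]=-\sigma$,
$$W(x)\le\frac12-\underbrace{\frac{\sigma}{t}}_{\text{gain from inequality}}+\underbrace{\frac{\mathbb E(Y-t)_+}{t}}_{\text{cost of nonlinearity}}.$$
If $\varphi(t)=\sigma$, the right side tends to $1/2-\Phi(-t)$. At $\sigma=0.23$ this is about $0.353$. We will show that the waste of the best deterministic rule tends to $0.5$.

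The difference is that a probability can depend almost linearly on many memberships, while a yes-or-no decision cannot.

## 4 Sufficient Conditions for an Optimal Single-System Allocation

We split the waste of an allocation into a gain from inequality and a cost of nonlinearity. We then bound each and compare. Omitted proofs are in Appendix B.

### 4.1 Decomposing the Waste

Call $\ell$ *additive* if $\ell=\sum_j\ell_j(k_j)$. Let $\psi(t)=t_+-\bar\rho t$. This function is convex and 1-Lipschitz, and $\psi(t)\ge\kappa|t|$.

**Lemma 4.1 (Duality).** For every allocation $x$,
$$bW(x)=\bar\rho b+\min_{\ell\text{ additive}}\big\{\mathbb E\,\psi(x-\ell)+\mathbb E_\pi[\ell g]\big\}.$$

### 4.2 Upper Bounding the Gain

For an additive $u=\sum_ju_j(k_j)$ with every $u_j$ of mean zero, define
$$\|u\|_*=\max\Big\{\max_j\|u_j\|_\infty,\ \Big(\sum_j\mathbb Eu_j^2\Big)^{1/2}\Big\}.$$
In particular, $\|g\|_*=\max\{\eta,\sigma\}$. The next lemma shows that small deviations in the rates can be explained by uniformly small deviations in the cells.

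**Lemma 4.2 (Flat realization).** For every such $u$, there is a function $F$ of the cell with $\mathbb E_\pi[F\mid k_j]=u_j$ for all $j$ and $\|F\|_\infty\le\frac{10}3\|u\|_*$.

### 4.3 Lower Bounding the Cost

A deterministic rule can be close to additive only if it essentially uses one system. This is an $L^1$ form of the Friedgut–Kalai–Naor theorem.

**Lemma 4.3.** Suppose $\theta>0$. Let $f$ be a deterministic allocation and $\ell$ an additive function. There are a system $j$ and a function $y(k_j)\in[0,1]$ of mean $b$ such that
$$\mathbb E_\pi|\ell-y|\le\frac{22}{\theta v}\,\mathbb E|f-\ell| .$$

### 4.4 Establishing the Dictatorship

Fix a deterministic $f$. Let $\ell$ attain the minimum in Lemma 4.1, and take $y$ from Lemma 4.3. Set
$$D=\mathbb E\,\psi(f-\ell),\qquad \Lambda=\frac{74D}{\theta\kappa v},$$
so that $\mathbb E_\pi|\ell-y|\le\frac3{10}\Lambda$. The allocation $y$ uses one system, so $\bar\rho b+\mathbb E_\pi[yg]\ge bW_{\rm unit}$. Hence
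$$bW(f)\ge bW_{\rm unit}+D+\mathbb E_\pi[(\ell-y)g].\tag{1}$$
Since $\ell-y$ is additive, Lemma 4.2 gives, for every additive $u$ of mean zero,
$$\big|\mathbb E_\pi[(\ell-y)u]\big|=\big|\mathbb E_\pi[(\ell-y)F]\big|\le\Lambda\|u\|_*.\tag{2}$$

**Theorem 4.4 (Dictatorship).** If $\theta>0$ and $\max\{\eta,\sigma\}\le\theta\kappa v/74$, then $W_{\rm det}=W_{\rm unit}$. In particular, some deterministic allocation dominates ILA if and only if ULA on a single system does.

*Proof.* By (2) with $u=g$, the last term of (1) is at least $-D$. ∎

The theorem covers every way of drawing up a list, including point scores, intersections of eligibility criteria, and lists that split cells.

**Remark 4.5.** Small $\sigma$ alone does not force a dictatorship. Take two independent systems of $M$ units, for large $M$, and let $b=2/M$. Let $h$ vanish on one unit of each system and be constant elsewhere. Then $\sigma^2=2\bar\rho^2/(M-1)$ and $W_{\rm unit}\ge\bar\rho/2$. Any list containing both special units wastes at most $1/(2M)$. Extreme units can thus be pooled, and the bound on $\eta$ excludes them.

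## 5 The Exact Threshold for Combining Systems

From now on the systems are independent. We replace the conservative bound on $\sigma$ in Theorem 4.4 with the sharp one. For a target waste $\omega\in[0,\bar\rho]$, define
$$S(\omega)=I\big((1-\omega)b\big)+I(\bar\rho-\omega b)-I(b).$$
This function decreases strictly from $S(0)=I(\bar\rho)$ to $S(\bar\rho)=\sigma^*>0$ (Appendix B.4). It measures the cost of approximating a Gaussian score by a yes-or-no decision.

**Lemma 5.1.** Let $Z$ be standard normal, and let $t$ be a finitely-valued random variable independent of $Z$. Let $f\in\{0,1\}$ have mean $b$ and any joint law with $(Z,t)$. For all $s\ge0$ and $\omega\in[0,\bar\rho]$,
$$\mathbb E\,\psi(f+t+sZ)\ge sS(\omega)-(\bar\rho-\omega)b .$$

The shift $t$ matters. A planner may weight a few systems or a few rare units heavily, so her score need not be Gaussian. The proof of the next theorem collects all such choices in $t$. It also keeps every approximation error proportional to $D$, which is what yields exact optimality in finite instances.

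**Theorem 5.2 (Optimal deterministic waste).** Let the systems be independent and let $\omega\in[0,\bar\rho]$.

- **(a)** If $\sigma\le S(\omega)-180\sqrt\eta/(\kappa v)$, then $W_{\rm det}\ge W_{\rm unit}-(\bar\rho-\omega)$. In particular,
$$\sigma\le\sigma^*-\frac{180\sqrt\eta}{\kappa v}\quad\Longrightarrow\quad W_{\rm det}=W_{\rm unit}.$$
- **(b)** If $\sigma>0$ and $\sigma\ge S(\omega)+\eta/(2\sigma)$, then treating the share $b$ with the lowest values of $\sum_j\rho_j(k_j)$ has waste at most $\omega$.

**Corollary 5.3 (Phase transition).** Fix $\bar\rho$ and a rational $b$. Consider independent instances with $\eta\to0$ and $\sigma\to\sigma_\infty$. The possible limits are exactly $\sigma_\infty\in[0,I(\bar\rho)]$.

- If $\sigma_\infty<\sigma^*$, then $W_{\rm det}=W_{\rm unit}$ for all but finitely many instances.
- If $\sigma_\infty>\sigma^*$, then $W_{\rm det}\to S^{-1}(\sigma_\infty)<\bar\rho$, whereas $W_{\rm unit}\to\bar\rho$.

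Scarcity strengthens the dictatorship. For $\bar\rho=1/2$, total inequality can reach $0.399$ in this limit. The threshold is $0.237$ at $b=0.5$, rises to $0.323$ at $b=0.1$, and is $0.387$ at $b=0.01$. For every $\bar\rho$, we have $\sigma^*\to I(\bar\rho)$ as $b\to0$, so the dictatorship covers almost the whole feasible range.

## 6 Allocation by Lottery

Number the units of each system in increasing order of rate. Let $U_j=(k_j-\frac{M_j+1}2)/M_j$ be the centered rank of a person's unit. The Gini index is a covariance with this rank: for every consistent $h$,
$$\mathbb E[hU_j]=\bar\rho G_j/2.\tag{3}$$
This suggests adding ranks with weights $G_j$. For $\Gamma=\|G\|_2>0$, define the *rank lottery*
$$x=b-v\operatorname{clip}(Y/t),\qquad Y=\sum_j\frac{G_j}{\Gamma}U_j,\qquad t=\sqrt{\tfrac12\ln\frac e{\bar\rho\Gamma}}.\tag{4}$$

**Theorem 6.1 (Addition of Gini indices).** Let the systems be independent, with $\Gamma>0$.

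- **(a)** We have
$$W_{\rm lot}\le\bar\rho-(1-b)\,\bar\rho\,\max\Big\{\|G\|_\infty,\ \frac{\Gamma}{2\sqrt{\ln(e/(\bar\rho\Gamma))}}\Big\}.$$
- **(b)** If $\|g\|_*\le\kappa/10$ and $L=\lfloor\log_2(\kappa/(5\|g\|_*))\rfloor$, then
$$W_{\rm lot}\ge\bar\rho-\tfrac{10}3\sqrt{\eta^2+\sigma^2/L}.$$

To compare the bounds, take any $G$ with $\Gamma\le\kappa/(20\bar\rho)$ and let each $M_j$ be even. Give half the units of system $j$ the rate $\bar\rho(1-2G_j)$ and the other half $\bar\rho(1+2G_j)$. These rates have Gini index $G_j$ and are jointly realizable by Lemma 4.2. They have $\eta=2\bar\rho\|G\|_\infty$ and $\sigma=2\bar\rho\Gamma$. So the gain in (a), including its logarithm, is optimal for this $G$ up to a factor depending only on $\bar\rho$ and $b$.

The gap between lotteries and lists can be as large as the model allows.

**Corollary 6.2 (Separation).** For every $0<\epsilon<\bar\rho<1$, there are a budget and an independent instance with every $G_j\le\epsilon$ such that
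$$W_{\rm lot}\le\epsilon\qquad\text{and}\qquad W_{\rm det}=W_{\rm unit}\ge\bar\rho-\epsilon .$$

In such an instance, if $\epsilon\le p/B<\bar\rho-\epsilon$, a lottery dominates ILA and no deterministic allocation does. The statistics identify a large group that is almost entirely poor. A short fixed list drawn from that group may be full of its exceptions, but a random sample cannot be in expectation.

## 7 Discussion

When a population has several systems of units, the case for prediction depends on whether the institution is willing to randomize. If it requires a fixed list and a worst-case guarantee, low inequality leaves it no reason to combine systems. If it accepts a lottery, it should judge inequality by all its systems together.

Our results have limits. They concern guarantees, and a planner with a trusted statistical model of welfare can do better on average. The constants 74 and 180 are very conservative, although Section 3 shows the phenomenon at substantial levels of inequality. The sharp threshold and the addition law assume independent systems, and only Theorem 4.4 allows correlated memberships. We do not know the sharp threshold under correlation, or how it changes when administrators can screen within their units.

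## A Additional Related Work

Bounding cell outcomes from marginal rates is a problem of ecological inference (Cross and Manski, 2002). Fishburn et al. (1990) study when marginals determine a set completely, and He et al. (2022) connect this to the informativeness of independent signals. Randomized allocation has been advocated on grounds of minimax regret (Manski, 2009) and fairness (Jain et al., 2024). In our model, randomization has no value with one system and acquires value only through overlap.

Three of our tools are versions of known results, which we prove in the forms we need.

- Lemma 4.2 is the dual of a Khintchine-type inequality for independent sums (Johnson and Schechtman, 1989). Its proof by repeated truncation is a standard method, used for example by Haagerup and Musat (2007).
- Lemma 4.3 is a variant of the theorem of Friedgut, Kalai, and Naor (2002), which Kalai (2002) applied to Arrow's theorem. Jendrej et al. (2015) and Rubinstein and Safra (2015) extended it to general product spaces. The reduction to two blocks of coordinates comes from that line of work.
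- The logarithm in Theorem 6.1 is the one in the level-one inequality (Talagrand, 1996). The construction in part (b) is a Riesz product.

## B Missing Proofs

We use the following theorem of Goldstein (2010). If $X_j$ are independent and centered, with total variance $s^2>0$, then the $L^1$ distance between the distribution functions of $\sum_jX_j$ and $N(0,s^2)$ is at most $\sum_j\mathbb E|X_j|^3/s^2$. In particular, if all $|X_j|\le a$, the quantile coupling gives a standard normal $Z$ with
$$\mathbb E\Big|\sum_jX_j-sZ\Big|\le a.\tag{5}$$

### B.1 Proof of Lemma 4.1

We may take $h$ constant on each intersection of a cell with a level set of $x$, so $bW(x)$ is the value of a finite, feasible linear program. Consistency says that $0\le h\le1$ and $\mathbb E[\ell h]=\bar\rho\,\mathbb E\ell+\mathbb E_\pi[\ell g]$ for all additive $\ell$. By strong duality,
$$bW(x)=\min_\ell\big\{\mathbb E(x-\ell)_++\bar\rho\,\mathbb E\ell+\mathbb E_\pi[\ell g]\big\}.$$
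Now substitute $\mathbb E\ell=b-\mathbb E(x-\ell)$. ∎

### B.2 Proof of Lemma 4.2

Work under $\pi$ and normalize $\|u\|_*=1$. Independence gives
$$\mathbb Eu^2\le1,\qquad \mathbb E[u^2\mid k_j]\le2,\qquad \mathbb Eu^4\le3(\mathbb Eu^2)^2+\sum_j\mathbb Eu_j^4\le4 .$$
Let $e$ be $u$ minus its truncation to $[-3/2,3/2]$. Then $|e|=(|u|-3/2)_+\le u^2/6$. It follows that $|\mathbb Ee|\le1/6$, that $|\mathbb E[e\mid k_j]|\le1/3$, and that $\|e\|_2\le1/3$.

Put $F_1=u-e+\mathbb Ee$, so $\|F_1\|_\infty\le5/3$. The residuals
$$u_j'=u_j-\mathbb E[F_1\mid k_j]=\mathbb E[e\mid k_j]-\mathbb Ee$$
are centered and bounded by $1/2$. By Bessel's inequality, $\sum_j\mathbb E(u_j')^2\le1/9$. Thus $\|u'\|_*\le1/2$. Repeat the construction on $u'$, and so on. The sum $F=F_1+F_2+\cdots$ has the required conditional means, and $\|F\|_\infty\le\frac53(1+\frac12+\cdots)=\frac{10}3$. ∎

### B.3 Proof of Lemma 4.3

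Let $d=\mathbb E_\mu|f-\ell|/\theta$. All other expectations in this proof are under $\pi$, so $\mathbb E|f-\ell|\le d$. Let $b'=\mathbb Ef$ and $v'=b'(1-b')$. Since $\ell$ has the same mean under $\mu$ and $\pi$, we have $|v-v'|\le|b-b'|\le2d$.

Write $v_j=\operatorname{Var}\mathbb E[f\mid k_j]$, and relabel the systems so that $v_1\ge v_2\ge\cdots$. Let $a=\sum_jv_j\le v'$. For $T\subseteq[r]$, define
$$f_T=\mathbb E[f\mid(k_j)_{j\in T}]-b',\qquad m=b'+f_T+f_{T^c},\qquad e=f-m .$$
The function $e$ is orthogonal to every function of the coordinates in $T$, and likewise for $T^c$. It is therefore orthogonal to $m$ and to $\ell$. Also $|e|\le2$. Hence
$$v'-\|f_T\|_2^2-\|f_{T^c}\|_2^2=\|e\|_2^2=\mathbb E[e(f-\ell)]\le2d.\tag{6}$$

**Most of the Variance Is Additive.** Average (6) over a uniformly random $T$. In the orthogonal (Hoeffding) decomposition of $\mathbb E[f\mid k_1,\dots,k_r]$, a component involving two or more coordinates lies wholly in $T$ or wholly in $T^c$ with probability at most $1/2$. So the left side averages to at least $(v'-a)/2$, which gives $v'-a\le4d$.

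**Most of It Comes from One System.** Since $f^2=f$, we have $m^2-m=-e(m+f-1)$, and $|m+f-1|\le2$. On the other hand, $m^2-m$ equals $2f_Tf_{T^c}$ plus a function of the coordinates in $T$ plus a function of those in $T^c$. The last two terms are orthogonal to the first. Therefore
$$4\|f_T\|_2^2\|f_{T^c}\|_2^2\le\|m^2-m\|_2^2\le4\|e\|_2^2\le8d .$$
Take $T$ to be the odd indices. Then $\|f_T\|_2^2\ge a/2$ and $\|f_{T^c}\|_2^2\ge(a-v_1)/2$, so $a(a-v_1)\le8d$.

**Conclusion.** Using $v'\le1/4$,
$$v'(v'-v_1)\le a(a-v_1)+2v'(v'-a)\le10d .$$
Since $|v-v'|\le2d$, it follows that $v(v'-v_1)\le10.5d$. For $y_0=\mathbb E[f\mid k_1]$, we get
$$\mathbb E|f-y_0|=2\,\mathbb E[y_0(1-y_0)]=2(v'-v_1)\le21d/v .$$
Raise or lower $y_0$ within $[0,1]$ to obtain $y(k_1)$ of mean $b$. This moves it by $|b-b'|\le2d$ in $L^1$. Then $\mathbb E|\ell-y|\le21d/v+3d\le22d/v$. ∎

### B.4 Proof of Lemma 5.1

**Preliminaries.** The function $I$ is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $I''=-1/I$. Also $\mathbb E[Z\,\mathbf 1\{a<\Phi(Z)\le a'\}]=I(a)-I(a')$. Define
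$$J(\beta,m)=I(\beta-m)+I(\bar\rho-m)-I(\beta),$$
so that $S(\omega)=J(b,\omega b)$. Call $m$ *admissible* for $\beta$ if $\max\{0,\beta+\bar\rho-1\}\le m\le\min\{\beta,\bar\rho\}$. For admissible $m$,
$$J(\beta,m)=\max\big\{\mathbb E[HZ]:\ 0\le H\le1,\ \mathbb EH=\bar\rho,\ \mathbb E[H\mathbf 1\{\Phi(Z)\le\beta\}]=m\big\}.\tag{7}$$
Indeed, the maximizer puts its mass at the top of each of the two ranges. It is the indicator of $\Phi(Z)\in(\beta-m,\beta]\cup(1-\bar\rho+m,1]$.

At the smallest admissible $m$, this set is the upper tail of mass $\bar\rho$. There $J$ takes the value $I(\bar\rho)$, its maximum over admissible $m$. For $\beta=b$ the smallest admissible value is $0$, so the strictly concave function $J(b,\cdot)$ is strictly decreasing. Strict concavity of $I$ also gives $\sigma^*>(1-\bar\rho)I(b)+\bar\rho I(1-b)-I(b)=0$.

**Conditioning on the Shift.** Fix $t$ and let $\beta=\mathbb E[f\mid t]$. By convexity, $\psi(1+t+sZ)-\psi(t+sZ)$ is nondecreasing in $Z$. So among all $f$ of conditional mean $\beta$, the conditional expectation of $\psi(f+t+sZ)$ is smallest for $f=\mathbf 1\{\Phi(Z)\le\beta\}$. Apply $\psi(z)\ge(H-\bar\rho)z$ with the maximizer $H$ of (7). For every admissible $m$, we obtain
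$$\mathbb E[\psi(f+t+sZ)\mid t]\ge m-\bar\rho\beta+sJ(\beta,m).\tag{8}$$
We will choose $m$ so that the right side is at least an affine function of $\beta$.

**Convexity Along Lines.** Let $\omega'=(\bar\rho-\omega b)/(1-b)$, so that $\omega\le\bar\rho\le\omega'\le1$. For $\alpha\in[\omega,\omega']$, put
$$m_\alpha(\beta)=\omega b+\alpha(\beta-b),\qquad K_\alpha(\beta)=J(\beta,m_\alpha(\beta)).$$
We have $m_\alpha(0)\in[\bar\rho-\omega',0]$ and $m_\alpha(1)\in[\omega,\bar\rho]$. Thus $\beta-m_\alpha(\beta)$ and $\bar\rho-m_\alpha(\beta)$ are affine maps of $[0,1]$ into itself, with slopes $1-\alpha$ and $-\alpha$.

An affine map $A$ of $[0,1]$ into itself with slope $\pm a$ is a convex combination of a constant in $[0,1]$ and either $\beta$ or $1-\beta$, the latter with weight $a$. So $I(A(\beta))\ge aI(\beta)$. On $(0,1)$, omitting any term with zero numerator,
$$K_\alpha''=\frac1{I(\beta)}-\frac{(1-\alpha)^2}{I(\beta-m_\alpha)}-\frac{\alpha^2}{I(\bar\rho-m_\alpha)}\ge\frac{1-(1-\alpha)-\alpha}{I(\beta)}=0 .$$
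Hence $K_\alpha$ lies above its tangent line $T_\alpha$ at $b$, and $T_\alpha(b)=S(\omega)$.

**Choosing the Line.** We choose $\alpha$ so that $T_\alpha\le I(\bar\rho)$ on $[0,1]$.

- If $K_\omega'(b)\le0$, take $\alpha=\omega$. Then $T_\alpha\le T_\alpha(0)\le J(0,0)=I(\bar\rho)$.
- If $K_{\omega'}'(b)\ge0$, take $\alpha=\omega'$. Then $T_\alpha\le T_\alpha(1)\le J(1,\bar\rho)=I(\bar\rho)$.
- Otherwise, by continuity, some $\alpha$ has $K_\alpha'(b)=0$. Then $T_\alpha\equiv S(\omega)\le I(\bar\rho)$.

If $m_\alpha(\beta)$ is admissible, use it in (8). If not, it lies below the admissible range, because $m_\alpha(\beta)\le\min\{\beta,\bar\rho\}$. We then use the smallest admissible $m$, for which $J=I(\bar\rho)$. In both cases the right side of (8) is at least
$$m_\alpha(\beta)-\bar\rho\beta+sT_\alpha(\beta).$$
This is affine in $\beta$, and $\mathbb E\beta=b$. Averaging over $t$ proves the lemma. ∎

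### B.5 Proof of Theorem 5.2

**Part (a).** Fix a deterministic $f$, and take $\ell,y,D,\Lambda$ as in Section 4.4 with $\theta=1$. Relabel so that $y$ depends on $k_1$. If $D=0$ or $\eta=0$, the last term of (1) vanishes and we are done. Otherwise, write
$$\ell-y=\text{const}+\sum_jX_j(k_j),\qquad \mathbb EX_j=0,$$
and set $\Delta=\Lambda\sqrt\eta$. Since $S(\omega)\le I(\bar\rho)<0.4$, the hypothesis implies $\sqrt\eta\le1/2$.

*Step 1: Large weights have small total size.* For $j\ge2$, let $A_j$ be the set of units on which $|X_j|>\Delta$. Let $R=\sum_{j\ge2}\mathbb E[|X_j|\mathbf 1_{A_j}]$. Apply (2) with $u_1=0$ and, for $j\ge2$, with $u_j$ equal to $\operatorname{sign}(X_j)\mathbf 1_{A_j}$ minus its mean. Here $|u_j|\le2$ and $\sum_j\mathbb Eu_j^2\le\sum_{j\ge2}\Pr(A_j)\le R/\Delta$. So $R\le\Lambda\max\{2,\sqrt{R/\Delta}\}$, and therefore
$$R\le\max\{2\Lambda,\ \Lambda^2/\Delta\}=\Lambda/\sqrt\eta .$$

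*Step 2: Conditioning on the large weights.* Let $\mathcal F_1$ reveal $k_1$. For $j\ge2$, let $\mathcal F_j$ reveal whether $k_j\in A_j$ and, if so, the value of $k_j$. Let $\mathcal F$ be generated by all the $\mathcal F_j$. Define
$$\tilde X_j=X_j-\mathbb E[X_j\mid\mathcal F_j],\qquad \hat s^2=\sum_j\operatorname{Var}(X_j\mid\mathcal F_j),\qquad s^2=\mathbb E\hat s^2=\sum_j\mathbb E\tilde X_j^2 .$$
Given $\mathcal F$, the $\tilde X_j$ are independent, centered, and bounded by $2\Delta$. The summands of $\hat s^2$ are independent and lie in $[0,\Delta^2]$, so $\operatorname{Var}(\hat s^2)\le\Delta^2s^2$. Since $s|\hat s-s|\le|\hat s^2-s^2|$, we get $\mathbb E|\hat s-s|\le\Delta$. This also holds when $s=0$, because then $\hat s=0$.

*Step 3: The gain.* For $j\ge2$, the fact that $X_j$ is centered gives $\mathbb E\big|\mathbb E[X_j\mid\mathcal F_j]\big|\le2\,\mathbb E[|X_j|\mathbf 1_{A_j}]$. Also $\mathbb E|X_1|\le2\,\mathbb E|\ell-y|\le\Lambda$. By Cauchy–Schwarz and Step 1,
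$$\mathbb E[(\ell-y)g]=\sum_j\mathbb E[\tilde X_jg_j]+\sum_j\mathbb E\big[\mathbb E[X_j\mid\mathcal F_j]\,g_j\big]\ge-\sigma s-\eta(2R+\Lambda)\ge-\sigma s-3\Delta.\tag{9}$$

*Step 4: The cost.* We have $f-\ell=f+t-\sum_j\tilde X_j$ for an $\mathcal F$-measurable $t$. Apply (5) to the variables $-\tilde X_j$ on each atom of $\mathcal F$. This gives a standard normal $Z$, independent of $\mathcal F$, with $\mathbb E|\sum_j\tilde X_j+\hat sZ|\le2\Delta$. By Step 2, replacing $\hat s$ with $s$ adds at most $\Delta$. Since $\psi$ is 1-Lipschitz, Lemma 5.1 gives
$$D\ge sS(\omega)-(\bar\rho-\omega)b-3\Delta.\tag{10}$$

*Step 5: Comparison.* Write $3\Delta=\varepsilon D$, where $\varepsilon=222\sqrt\eta/(\kappa v)$. Substitute (9) into (1), bound $s$ by (10), and use $\sigma\le S(\omega)$:
$$b\big(W(f)-W_{\rm unit}\big)\ge(1-\varepsilon)D-\frac{\sigma}{S(\omega)}\big((1+\varepsilon)D+(\bar\rho-\omega)b\big)\ge\Big(1-\frac\sigma{S(\omega)}-2\varepsilon\Big)D-(\bar\rho-\omega)b .$$
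The hypothesis and $S(\omega)<0.4$ give $1-\sigma/S(\omega)\ge450\sqrt\eta/(\kappa v)\ge2\varepsilon$. This proves (a).

**Part (b).** Order the population by $g$, breaking ties as the allocation does. Let $Z$ be $\Phi^{-1}$ of a person's quantile in this order. The allocation is $f=\mathbf 1\{\Phi(Z)\le b\}$, and (5) gives $\mathbb E|g-\sigma Z|\le\eta$. Since $g-\sigma Z$ is centered, its positive part has mean at most $\eta/2$.

Let $h$ be consistent and $m=\mathbb E[fh]$. By (7),
$$\sigma^2=\mathbb E[hg]\le\sigma\,\mathbb E[hZ]+\eta/2\le\sigma J(b,m)+\eta/2.\tag{11}$$
The hypothesis now gives $J(b,m)\ge J(b,\omega b)$. Since $J(b,\cdot)$ is strictly decreasing, $m\le\omega b$. This part does not use the integrality of $bM_j$. ∎

### B.6 Proof of Corollary 5.3

The first case is Theorem 5.2(a) with $\omega=\bar\rho$. For the second, apply (a) to every $\omega<S^{-1}(\sigma_\infty)$ and (b) to every $\omega>S^{-1}(\sigma_\infty)$, and use $W_{\rm unit}\to\bar\rho$.

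Inequality (11) gives $\sigma^2\le\sigma I(\bar\rho)+\eta/2$, so $\sigma_\infty\le I(\bar\rho)$. To see that every such limit occurs, fix $M\ge2$ with $bM$ an integer and take $r$ systems of $M$ units. Let $Y$ be $\sum_jk_j$, standardized. Let $h^*$ indicate the top share $\bar\rho$ of $Y$, with ties broken by the within-cell coordinate.

By symmetry, all systems have the same rates under $h^*$. Bessel's inequality gives $\sigma^2\le1/4$, so $\eta^2\le M/(4r)\to0$. By Cauchy–Schwarz and (5),
$$\sigma\ge\mathbb E[gY]=\mathbb E[h^*Y]\to I(\bar\rho).$$
Thus $\sigma\to I(\bar\rho)$. For $\alpha\in[0,1]$, the rates of $\bar\rho+\alpha(h^*-\bar\rho)$ then have $\eta\to0$ and $\sigma\to\alpha I(\bar\rho)$. ∎

### B.7 Proof of Theorem 6.1

**Part (a).** Identity (3) follows from $\sum_{k,k'}|\rho_j(k)-\rho_j(k')|=4\sum_k(k-\frac{M_j+1}2)\rho_j(k)$ for sorted rates. By (3), the allocation $b-2vU_j$ has waste $\bar\rho-(1-b)\bar\rho G_j$. This gives the first term of the maximum.

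For the second term, use the rank lottery (4) and put $a=\bar\rho\Gamma$. By (3), every consistent $h$ has $\mathbb E[hY]=a/2$. Since $\|Y\|_2\le1/2$, we have $a\le1$ and $t\ge1/\sqrt2$. The lottery takes values in $[0,1]$, and it has mean $b$ because $Y$ is symmetric.

Hoeffding's inequality gives $\Pr(Y>z)\le e^{-2z^2}$ for $z\ge0$. Hence
$$\mathbb E(Y-t)_+\le\frac{e^{-2t^2}}{4t}=\frac a{4et}\le0.14a .$$
It follows that
$$\mathbb E[h\operatorname{clip}(Y/t)]\ge\frac{\mathbb E[hY]-\mathbb E(Y-t)_+}{t}\ge\frac{0.36a}{t}\ge\frac a{2\sqrt{\ln(e/a)}}.$$
Multiplying by $v/b=1-b$ gives the claim.

**Part (b).** Distribute the systems among $L$ blocks, always adding the next system to a block of least total variance $\sum\mathbb Eg_j^2$. Every block ends with total variance at most $\sigma^2/L+\eta^2$. Put
$$\nu=\tfrac{10}3\sqrt{\eta^2+\sigma^2/L}\le5\|g\|_* .$$
For block $i$, Lemma 4.2 gives a function $F_i$ of that block's coordinates with $|F_i|\le\nu$ and $\mathbb E[F_i\mid k_j]=g_j$ for every $j$ in the block. For an empty block, take $F_i=0$. Define
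$$h=\bar\rho-\nu+\nu\prod_{i=1}^L\Big(1+\frac{F_i}\nu\Big).$$
The factors are independent and have mean one, so $\mathbb E[h\mid k_j]=\bar\rho+g_j$. They lie in $[0,2]$, and $2^L\nu\le\kappa$, so $0\le h\le1$. Thus $h$ is consistent. Since $h\ge\bar\rho-\nu$ everywhere, every allocation has waste at least $\bar\rho-\nu$. ∎

### B.8 Proof of Corollary 6.2

Let $S_0$ be the function $S$ for the budget share $1-\bar\rho$. Choose $\sigma_\infty$ with $S_0(\epsilon)<\sigma_\infty<I(\bar\rho)$. Since $\sigma^*\to I(\bar\rho)$ as $b\to0$, we can choose $b=1/M\le1-\bar\rho$ with $\sigma^*>\sigma_\infty$.

Take the instances of Appendix B.6 with limit $\sigma_\infty$ and with $r$ large. Then $G_j\le\eta/\bar\rho\le\epsilon$, and Corollary 5.3 gives $W_{\rm det}=W_{\rm unit}\ge\bar\rho-\epsilon$.

Apply Theorem 5.2(b) with the budget share $1-\bar\rho$. It gives a set of mass $1-\bar\rho$ on which every consistent $h$ averages at most $\epsilon$. Treat each member of this set with probability $b/(1-\bar\rho)$. This lottery has mean $b$ and waste at most $\epsilon$. ∎
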